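# Efficient Bandit Multiclass Learning with Near-Optimal Regret Against a Minimal Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for bandit multiclass learning whose regret is $O(k\sqrt{dT\log_k T})$ against all linear predictors of norm polynomial in $T$. Regret is measured against the restricted max-margin loss. Up to rescaling the competitor, this loss lies below the logistic loss and below every symmetric convex upper bound on the 0-1 loss. The result strengthens the main theorem of Beygelzimer, Orabona and Zhang (2017): the benchmark is smaller, the factor $1/\eta$ disappears, and $\eta$ is unrestricted. A lower bound shows that the rate is optimal up to a factor $\sqrt{\log_k T}$, even among inefficient algorithms. At the cost of a factor $\sqrt k$, one algorithm competes with every symmetric convex loss against which sublinear regret is possible at all.

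## 1 Introduction

A bandit multiclass learner receives examples in $\mathbb R^d$ one at a time, guesses one of $k$ labels, and is told only whether the guess was right. Minimizing the number of mistakes over linear predictors is computationally hard. The learner's mistakes are therefore compared with a convex loss of a linear competitor $U$, and we call the difference the regret. A guarantee is stronger when either the loss or the regret is smaller.

The Banditron of Kakade et al. (2008) has regret $O(T^{2/3})$ against the hinge loss. Regret $\tilde O(\sqrt T)$ can be had inefficiently from Exp4 (Auer et al., 2002; Daniely and Helbertal, 2013), and Abernethy and Rakhlin (2009) asked for an efficient algorithm with that rate. Beygelzimer et al. (2017) answered with SOBA. For examples of norm at most $X$, its number of mistakes satisfies

$$
\mathbb E[M_T]\le L_\eta(U)+O\Big(X^2\|U\|_F^2+\frac k\eta\sqrt{dT\ln T}\Big),\qquad 0<\eta\le\min\Big\{1,\frac{2}{2X\max_i\|u_i\|+1}\Big\}. \tag{1}
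$$

Here $u_i$ are the rows of $U$, and $L_\eta$ interpolates between the cumulative hinge loss and the cumulative squared hinge loss.

Foster et al. (2018) then obtained regret $\tilde O(k\sqrt{dT})$ against the logistic loss, with logarithmic dependence on the norm. They used continuous exponential weights and the mixability of that loss. Agarwal et al. (2022) gave a faster method for the same loss.

Van der Hoeven (2020) obtained a dimension-free $O(k\sqrt T)$ bound for the logistic, hinge and smooth hinge losses; see also van der Hoeven et al. (2021). Shibukawa et al. (2025) reached $O(\sqrt{kT})$ for a class that includes the logistic loss. These bounds grow polynomially with the norm. They rest on a *surrogate gap*: the loss exceeds the learner's probability of error by an amount that can pay for learning.

The method closest to ours is Hinge-LMC of Foster and Krishnamurthy (2018). It combines importance weighting with log-concave sampling and needs no curvature. Its regret grows polynomially with the range of the scores, and its sum-of-hinges loss need not vanish on linearly separable data.

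Other results assume separable data (Beygelzimer et al., 2019; Mousavi-Hosseini and Erdogdu, 2026) or an optimization oracle for the policy class (e.g., Banihashem and Hajiaghayi, 2026). We assume neither.

We show that efficient $\sqrt T$ regret needs no curvature, mixability, gap or bound on the scores. Our benchmark $L_\star$ comes from a loss that has no gap and cannot be lowered further. The main theorem gives

$$
\mathbb E[M_T]\le L_\star(U)+O\big(k\sqrt{dT\log_kT}\big)
$$

for competitors of polynomial norm. It implies the same bound with $(1-\frac1k)L_\eta(U)$ in place of $L_\star(U)$, for all $\eta\in[0,1]$ at once. On noisy data, the best value of $L_\star$ can be smaller than the best hinge or logistic loss by $\Omega(T)$. The price is running time, which is polynomial but well above SOBA's $O(k^2d^2)$ per round.

## 2 Definitions and Settings

Write $[k]=\{1,\dots,k\}$, where $k\ge2$, and $[z]_+=\max(z,0)$. Let $\Delta^{k-1}$ be the probability simplex, $e_i$ the $i$th basis vector and $\mathbf 1_k$ the all-ones vector. Matrices are identified with vectors, so $\|U\|=\|U\|_F$. Asymptotic statements assume $T\ge k$.

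Each round $t=1,\dots,T$ has three steps.

1. The adversary fixes $x_t\in\mathbb R^d$ with $\|x_t\|\le X$ and $y_t\in[k]$, and shows $x_t$.
2. The learner draws a label $\tilde y_t$ from a distribution $p_t\in\Delta^{k-1}$.
3. The learner is told whether $\tilde y_t=y_t$.

The number of mistakes is $M_T=\sum_t\mathbb 1[\tilde y_t\ne y_t]$. The expectation $\mathbb E_{t-1}$ conditions on the first $t-1$ rounds and on $(x_t,y_t)$.

A *loss* is a function $\phi:\mathbb R^k\times[k]\to\mathbb R$ of a score vector and a label. Convexity and Lipschitz constants refer to the score vector. A loss is *symmetric* if it is unchanged when one permutation is applied to both the coordinates and the label. The hinge loss is

$$\ell_0(s,y)=\max_{i\ne y}[1+s_i-s_y]_+ .$$

We put $L_\phi(U)=\sum_t\phi(Ux_t,y_t)$. Our upper bounds also hold against adaptive adversaries, for each fixed $U$, with $L_\phi(U)$ replaced by its expectation. Running time means the expected number of arithmetic operations and loss evaluations.

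## 3 A Hierarchy of Loss Functions

Call a vector $v\in\mathbb R^k$ *admissible* if

$$
\sum_{y=1}^k[1-v_y]_+\le1,\qquad\text{equivalently}\qquad\sum_{y\in S}v_y\ge|S|-1\ \text{ for all nonempty }S\subseteq[k]. \tag{2}
$$

This says that some random guess errs with probability at most $v_y$ when the label is $y$, for every $y$. Admissible vectors are nonnegative. A loss is admissible if $(\phi(s,y))_{y\in[k]}$ is admissible for every $s$. Theorem 4 will show that every other loss forces linear regret.

For $S\ni y$, let $\bar s_S$ be the average of $s$ over $S$, and define

$$
a_S(s,y)=1-\frac1{|S|}+\bar s_S-s_y=\frac1{|S|}\sum_{i\in S\setminus\{y\}}(1+s_i-s_y).
$$

These affine functions meet the constraint for $S$ in (2) with equality:

$$
\sum_{y\in S}a_S(s,y)=|S|-1. \tag{3}
$$

Our benchmark is

$$
\ell_\star(s,y)=\max_{S\ni y}a_S(s,y),\qquad L_\star(U)=\sum_{t=1}^T\ell_\star(Ux_t,y_t).
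$$

It can be evaluated by sorting $s$. It is the restricted max-margin loss of Nowak-Vila et al. (2022), specialized to classification. They introduced it to obtain a Fisher-consistent multiclass SVM. We need the following comparisons.

**Theorem 1.** *The loss $\ell_\star$ is convex, symmetric, admissible and $1$-Lipschitz. Moreover:*

1. *$\ell_\star(s,y)\le(1-\frac1k)\ell_0(s,y)$ and $\ell_\star(s,y)\le\ln\sum_ie^{s_i-s_y}$.*
2. *If $\sum_is_i=1$, then $\ell_\star(s,y)\le\sum_{i\ne y}[s_i]_+$. If $s\in\Delta^{k-1}$, then $\ell_\star(s,y)=1-s_y$.*
3. *If $\phi$ is symmetric and convex and $\phi(s,y)\ge\mathbb 1[s_y<\max_is_i]$, then there is $c\in\mathbb R$ with $\phi(s,y)\ge\ell_0(cs,y)$ for all $s,y$.*
4. *If $\phi$ is convex and admissible and $\phi\le\ell_\star$, then $\phi=\ell_\star$.*
5. *If $\phi$ is symmetric, convex and admissible, then there is $\mathbf c\in\mathbb R^k$ with $\phi(s,y)\ge\max_{S\ni y}a_S(c_{|S|}s,y)$ for all $s,y$.*

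The proof is in Appendix B. Part 3 is a multiclass form of the familiar tangent argument for the binary hinge loss (see Ben-David et al., 2012).

Part 1 covers the hinge and logistic losses. Since $\ell_\star$ is invariant under adding a constant to all scores, part 2 covers the Hinge-LMC loss $\frac1k\sum_{i\ne y}[1+s_i]_+$ on scores that sum to zero. That loss is at least $\ell_\star(s/k,y)$.

SOBA uses the family of Orabona et al. (2012). In terms of the margin $z=s_y-\max_{i\ne y}s_i$, the loss $\ell_\eta$ equals $1-\frac2{2-\eta}z+\frac\eta{2-\eta}z^2$ for $z\le1$ and $0$ otherwise. It is at least $[1-\frac2{2-\eta}z]_+$, so part 1 gives

$$
L_\star\Big(\frac2{2-\eta}U\Big)\le\Big(1-\frac1k\Big)L_\eta(U)\qquad\text{for all }\eta\in[0,1]. \tag{4}
$$

The saving can be a factor of two. Suppose one nonzero example is repeated, and its label is $1$ except with probability $\rho\le\frac12$. The scores $e_1$ have expected $\ell_\star$-loss $\rho$, which is the Bayes error. On the other hand, $\ell_0(s,1)+\ell_0(s,i)\ge2$ for $i\ne1$, so every loss in part 3 has expectation at least $2\rho$ at every $s$. The expected logistic loss is at least the entropy of the label, hence at least $(2\ln2)\rho$.

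## 4 Concave Reward Banditron Algorithm

We describe the algorithm, COBRA, for a general parametrization. A *model* is a function $f(w,x,y)$ of a parameter $w\in\mathbb R^n$, an example and a label, with three properties:

- $f$ is convex and $G$-Lipschitz in $w$;
- $f(0,\cdot,\cdot)$ is bounded;
- the vector $(f(w,x,y))_{y\in[k]}$ is admissible for all $w$ and $x$.

The main example is $f(W,x,y)=\ell_\star(Wx,y)$, for which $n=kd$ and $G=X$.

> **Algorithm 1: COBRA**
>
> **Input:** model $f$, horizon $T$, scale $D>0$, exploration rate $\gamma\in(0,\frac12]$.
>
> Set $\beta=\frac{\gamma\ln k}{k}$, $N=\lceil k/\gamma\rceil$ and $\delta=\frac1{(k+1)NT}$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$.
> 2. Draw $w_t^1,\dots,w_t^N$ independently, each within total variation distance $\delta$ of
> $$\mu_t(w)\propto\exp\Big(-\frac{\|w\|^2}{2D^2}-\sum_{\tau<t}\lambda_\tau f(w,x_\tau,\tilde y_\tau)\Big).$$
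> 3. For each $y$, set $\hat q_{t,y}=\frac1N\sum_{i=1}^N[1-f(w_t^i,x_t,y)]_+$.
> 4. Predict $\tilde y_t\sim p_t$, where $p_t=(1-\gamma)\hat q_t+\frac{1-(1-\gamma)\|\hat q_t\|_1}{k}\mathbf 1_k$.
> 5. Set $\lambda_t=\beta/p_{t,\tilde y_t}$ if the prediction is correct, and $\lambda_t=0$ otherwise.

Admissibility gives $\|\hat q_t\|_1\le1$. Hence $p_t$ is a distribution, and

$$
p_{t,y}\ge(1-\gamma)\hat q_{t,y}+\frac\gamma k,\qquad 0\le\lambda_t\le\ln k. \tag{5}
$$

The density $\mu_t$ is log-concave. Appendix A uses this to implement COBRA in time polynomial in $n$, $k$, $T$ and $GD$.

COBRA is a modification of Exp4 in which expert $w$ recommends label $y$ with probability $[1-f(w,x,y)]_+$. Exp4 would also update with these probabilities, and its weights would not be log-concave. We predict with $[1-f]_+$ but update with the concave function $1-f$. This reward may be very negative. However, negative values only decrease the total weight, so their size never enters the variance term.

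The learning rate is also larger than in Exp4, by a factor $\ln k$. We can afford this because only one label is correct in each round, a sparsity that Erez et al. (2024) exploit for finite classes.

To make these remarks precise, define

$$
r_t(w)=1-f(w,x_t,y_t),\qquad Z_t=\mathbb E_{w\sim\mu_1}\exp\Big(\sum_{\tau<t}\lambda_\tau r_\tau(w)\Big),
$$

where $\mu_1=\mathcal N(0,D^2I)$. Since $\lambda_\tau=0$ unless $\tilde y_\tau=y_\tau$, we have $Z_{t+1}/Z_t=\mathbb E_{w\sim\mu_t}e^{\lambda_tr_t(w)}$.

**Lemma 1.** *In every round,*
$$
\frac1\beta\,\mathbb E_{t-1}\Big[\ln\frac{Z_{t+1}}{Z_t}\Big]\le\mathbb E_{t-1}\big[\mathbb 1[\tilde y_t=y_t]\big]+2\gamma+\frac1T .
$$

We prove Lemma 1 at the end of Subsection 4.1. From now on we use the tuning

$$
H=n\log_k(k+GDT),\qquad\gamma=\min\big\{\tfrac12,\sqrt{kH/T}\big\}. \tag{6}
$$

Our main result is the following.

**Theorem 2.** *Run COBRA with $f(W,x,y)=\ell_\star(Wx,y)$ and any $D>0$. For every $U\in\mathbb R^{k\times d}$,*
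$$
\mathbb E[M_T]\le L_\star(U)+4k\sqrt{dT\log_k(k+XDT)}+\frac{\|U\|_F^2}{D^2}\sqrt T .
$$
*In particular, with $D=T/X$ the algorithm runs in time polynomial in $k$, $d$ and $T$, and for all $U$ and all $\eta\in[0,1]$,*
$$
\mathbb E[M_T]\le\Big(1-\frac1k\Big)L_\eta(U)+4k\sqrt{dT\log_k(k+T^2)}+\frac{4X^2\|U\|_F^2}{T^{3/2}} .
$$

The second bound improves each of the three terms of (1). Like (1), it needs no prior bound on the competitor. By Theorem 1, the same run competes with every symmetric convex upper bound on the 0-1 loss. Taking $D=T^C/X$ for a constant $C\ge1$ gives regret $O(k\sqrt{dT\log_kT})$ whenever $X\|U\|_F\le T^C$.

### 4.1 Proof of Theorem 2

We first bound the total weight from below. Comparison with a Gaussian centered at the competitor is a standard device (Kakade and Ng, 2004).

**Lemma 2.** *For every $u\in\mathbb R^n$,*
$$
\frac1\beta\,\mathbb E[\ln Z_{T+1}]\ge\mathbb E\sum_{t=1}^Tr_t(u)-\sqrt n-\frac1\beta\Big(n\ln(1+GDT)+\frac{\|u\|^2}{2D^2}\Big).
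$$

*Proof.* Let $\sigma=D/(1+GDT)$ and $\nu=\mathcal N(u,\sigma^2I)$. A change of measure and Jensen's inequality give, on every run,
$$
\ln Z_{T+1}\ge\sum_{t=1}^T\lambda_t\,\mathbb E_{w\sim\nu}[r_t(w)]-\mathrm{KL}(\nu\|\mu_1).
$$
Given $p_t$, the variable $\lambda_t$ equals $\beta/p_{t,y_t}$ with probability $p_{t,y_t}$ and is zero otherwise. Thus $\mathbb E_{t-1}[\lambda_t]=\beta$.

The number $\mathbb E_\nu[r_t]$ is determined by $(x_t,y_t)$. By the Lipschitz property it is at least $r_t(u)-G\sigma\sqrt n\ge r_t(u)-\sqrt n/T$. Finally, since $\sigma\le D$,
$$
\mathrm{KL}(\nu\|\mu_1)=n\ln\frac D\sigma+\frac{n\sigma^2+\|u\|^2}{2D^2}-\frac n2\le n\ln(1+GDT)+\frac{\|u\|^2}{2D^2}.
$$
Take expectations and divide by $\beta$. ∎

The two lemmas give a mistake bound for any model.

**Theorem 3.** *For every model $f$ and every $u\in\mathbb R^n$, COBRA satisfies*
$$
\mathbb E[M_T]\le\mathbb E\sum_{t=1}^Tf(u,x_t,y_t)+4\sqrt{kHT}+\frac{\|u\|^2}{D^2}\sqrt{\frac{kT}H}.
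$$

*Proof.* If $T<4kH$, then $M_T\le T\le2\sqrt{kHT}$, and the claim holds because $f\ge0$. So assume $T\ge4kH$, in which case $\gamma=\sqrt{kH/T}$.

Summing Lemma 1 over $t$ and using $Z_1=1$, we get
$$
\frac1\beta\,\mathbb E[\ln Z_{T+1}]\le T-\mathbb E[M_T]+2\gamma T+1 .
$$
Combine this with Lemma 2 and substitute $1/\beta=k/(\gamma\ln k)$. Since $2\ln k>1$,
$$
\mathbb E[M_T]\le\mathbb E\sum_{t=1}^Tf(u,x_t,y_t)+2\gamma T+\frac{kH}\gamma+\frac k\gamma\cdot\frac{\|u\|^2}{D^2}+\sqrt n+1 .
$$
Now $2\gamma T+kH/\gamma=3\sqrt{kHT}$ and $k/\gamma=\sqrt{kT/H}$. Also $\sqrt n+1\le2\sqrt H\le\sqrt{kHT}$. ∎

*Proof of Theorem 2.* By Theorem 1, $f$ is a model with $n=kd$ and $G=X$. As $H\ge k$, the first bound follows from Theorem 3. For the second, apply the first to $\frac2{2-\eta}U$, whose norm is at most $2\|U\|_F$, and use (4). The running time follows from Appendix A, since $GD=T$. ∎

*Proof of Lemma 1.* Condition on the past and on $(x_t,y_t)$. Let $q=\mathbb E_{w\sim\mu_t}[r_t(w)]_+\in[0,1]$, and abbreviate $p=p_{t,y_t}$ and $\hat q=\hat q_{t,y_t}$.

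For $\lambda\ge0$ and $r\le1$ we have $e^{\lambda r}\le1+(e^\lambda-1)[r]_+$. This is immediate for $r\le0$ and follows from convexity on $[0,1]$. Hence
$$
\ln\frac{Z_{t+1}}{Z_t}\le\ln\big(1+q(e^{\lambda_t}-1)\big)\le q(e^{\lambda_t}-1).
$$
After averaging over $\tilde y_t$, it remains to show that $\mathbb E[g]\le2\gamma+1/T$, where
$$
g=q\,\frac{e^{\beta/p}-1}{\beta/p}-p
$$
and the expectation is over the $N$ samples. Since $\beta/p\le\ln k$, the function $g$ takes values in $[-1,k]$. Replacing the samples by exact samples from $\mu_t$ therefore changes $\mathbb E[g]$ by at most $(k+1)N\delta=1/T$. We now show that $\mathbb E[g]\le2\gamma$ for exact samples.

Let $\psi(\lambda)=(e^\lambda-1-\lambda)/\lambda^2$. Its power series shows that $\psi$ is increasing on $(0,\infty)$ and that $\psi(\lambda)\le e^\lambda/(2\lambda)$. Thus $\beta\psi(\beta/p)\le\beta\psi(\ln k)\le\gamma/2$, and
$$
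g=q-p+\frac qp\,\beta\psi(\beta/p)\le q-p+\frac\gamma2\cdot\frac qp. \tag{7}
$$
By (5), $\mathbb E[p]\ge(1-\gamma)q\ge q-\gamma$.

To bound the ratio, put $v_i=[r_t(w_t^i)]_+\in[0,1]$ and let $v_0$ be one more independent copy. With the convention $0/0=0$, exchangeability gives
$$
\mathbb E\Big[\frac q{\hat q+1/N}\Big]=N\,\mathbb E\Big[\frac{v_0}{1+\sum_{i=1}^Nv_i}\Big]\le N\,\mathbb E\Big[\frac{v_0}{\sum_{i=0}^Nv_i}\Big]\le\frac N{N+1}.
$$
From (5), $\gamma\le\frac12$ and $N\ge k/\gamma$, we have $p\ge\frac12(\hat q+1/N)$. So $\mathbb E[q/p]\le2$, and (7) gives $\mathbb E[g]\le2\gamma$. ∎

### 4.2 Analysis for Other Convex Losses

No admissible convex loss lies strictly below $\ell_\star$, but some are incomparable with it. The next theorem covers them. For convex losses that are Lipschitz or symmetric, it shows that regret is either linear for every learner or $\tilde O(\sqrt T)$ in polynomial time.

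**Theorem 4.**

1. *If a loss $\phi$ is not admissible, there are $U$ and $\epsilon>0$ such that, for every $T$, every learner has $\mathbb E[M_T]\ge L_\phi(U)+\epsilon T$ on some sequence. This holds even with full information.*
2. *If $\phi$ is convex, admissible and $\kappa$-Lipschitz, then COBRA with $f(W,x,y)=\phi(Wx,y)$ satisfies, for every $U$,*
$$
\mathbb E[M_T]\le L_\phi(U)+4k\sqrt{dT\log_k(k+\kappa XDT)}+\frac{\|U\|_F^2}{D^2}\sqrt T .
$$
3. *There is one model, computable in polynomial time, with which COBRA satisfies*
$$
\mathbb E[M_T]\le L_\phi(U)+4k^{3/2}\sqrt{dT\log_k(k+XDT)}+\frac{\|\mathbf c\|^2\|U\|_F^2}{D^2}\sqrt T
$$
*simultaneously for all $U$ and all symmetric convex admissible $\phi$. Here $\mathbf c$ is the vector assigned to $\phi$ by Theorem 1. The algorithm knows neither $\phi$ nor $\mathbf c$.*

*Proof.* For part 1, choose $s$, $S$ and $\epsilon>0$ with $\sum_{y\in S}\phi(s,y)=|S|-1-\epsilon|S|$. Repeat one example $x\ne0$, take $U$ with $Ux=s$, and draw the labels independently and uniformly from $S$. In each round the learner errs with probability at least $1-1/|S|$, while $U$ has expected loss $1-1/|S|-\epsilon$. Some fixed sequence has at least the average regret.

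Part 2 is Theorem 3 with $n=kd$ and $G=\kappa X$.

For part 3, give each set size its own matrix. Let $w=(W_2,\dots,W_k)$ and
$$
f(w,x,y)=\max\Big\{0,\ \max_{S\ni y,\ |S|\ge2}a_S(W_{|S|}x,y)\Big\}.
$$
This function is convex and $X$-Lipschitz in $w$, admissible by (3), and computable with $k-1$ sorts. At $W_j=c_jU$ it is at most $\phi(Ux,y)$, by part 5 of Theorem 1. Apply Theorem 3 with $n=k(k-1)d$. ∎

## 5 Lower Bound

We now show that Theorem 2 is close to the best possible, whatever the running time.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $d\ge3$ and $T\ge d\max\{k^2,\ln T\}$. For every learner there are a fixed sequence with $\|x_t\|\le1$ and a matrix with $\|U\|_F\le T^2$ such that*
$$
\mathbb E[M_T]\ge L_\star(U)+c_0\sqrt{dT}\,\max\{k,\sqrt{\ln T}\}.
$$

With $D=T^2$, Theorem 2 gives regret $O(k\sqrt{dT\log_kT})$ over the same competitors. The two bounds always agree within a factor $O(\sqrt{\log_kT})$. They agree within a constant when $k$ is bounded, and also when $T\le k^{O(1)}$.

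We use two random sequences, both generated independently of the learner. By averaging, it suffices to bound the expected regret on each. Both use $b=\lfloor d/3\rfloor\ge d/5$ independent groups of rounds, and each group has its own three coordinates. Leftover rounds have $x_t=0$ and a uniform label in $[k]$. These contribute zero expected regret, since $\ell_\star(0,y)=1-1/k$.

The sequence in this section gives $\Omega(k\sqrt{dT})$ for $k\ge9$. The one in Appendix B gives $\Omega(\sqrt{dT\ln T})$ for all $k\ge2$. Together they prove the theorem.

Our label distributions adapt those that Erez et al. (2024) use for finite classes. The additional step is to realize $\Theta(kd)$ hidden labels with one linear predictor whose convex loss is no larger than its number of mistakes.

Let $m=\lfloor(k-1)/2\rfloor\ge4$ and $J=\lfloor\sqrt{T/b}\rfloor\ge m$. Among the labels other than $1$, fix $m$ *decoy* labels and $m$ further *hidden* labels. A group consists of $J$ blocks of $J$ rounds. Throughout block $j\in[J]$, the example is $\frac1{\sqrt3}(1,j/J,j^2/J^2)$ in the coordinates of the group and zero elsewhere.

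Each block independently draws at most one hidden label, each with probability $1/(2J)$. Let $A$ be the set of hidden labels not drawn by earlier blocks of the same group. The block has *type $i$* if it draws $i\in A$, and *type $0$* otherwise. Given the type, its labels are independent with the following distribution $P$.

- **Type $0$.** Label $1$ has probability $\frac13$, and each decoy has probability $\frac2{3m}\le\frac16$. The best label is $y^*=1$.
- **Type $i$.** Label $1$ has probability $\frac13$, and label $i$ has probability $\frac23$. The best label is $y^*=i$.

The *cost* of a block is $\sum_t(P(y^*)-P(\tilde y_t))\ge0$, summed over its rounds. Its expectation is the expected number of mistakes of the learner minus that of $y^*$.

**Lemma 3.** *Condition on the learner's random seed and on everything drawn before a block. If $|A|\ge m/4$, the expected cost of the block is at least $m/110$.*

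*Proof.* The indicators $\xi_t=\mathbb 1[y_t=1]$ of the block are independent of its type, so we condition on them as well. Define a *reference run* of the block, in which the learner is told "correct" exactly when it predicts $1$ and $\xi_t=1$. This run is now deterministic. Let $K$ be its number of predictions other than $1$.

Suppose $K\le m/8$. Then at least $m/8$ labels $i\in A$ are never predicted in the reference run. If the type is such an $i$, all labels lie in $\{1,i\}$, so the true run equals the reference run and costs at least $J/3$. The expected cost is at least $\frac m8\cdot\frac1{2J}\cdot\frac J3=\frac m{48}$.

Suppose $K>m/8$. The type is $0$ with probability at least $1-\frac m{2J}\ge\frac12$. Given this, each reference prediction other than $1$ equals the true label with probability at most $1/m$. So with probability at least $\frac78$ the first $\lfloor m/8\rfloor$ of them are all wrong. The true run then follows the reference run up to and including the next such prediction. Each of these predictions costs at least $\frac16$. The expected cost is at least $\frac12\cdot\frac78\cdot\frac m8\cdot\frac16>\frac m{110}$. ∎

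*Proof of the $\Omega(k\sqrt{dT})$ bound.* In any block $\mathbb E[m-|A|]\le m/2$, so Markov's inequality gives $|A|\ge m/4$ with probability at least $\frac13$. By Lemma 3, the learner's expected mistakes exceed those of the best labels by at least $bJm/330=\Omega(k\sqrt{dT})$.

It remains to construct $U$. In the coordinates of a group, give label $1$ the weights $\sqrt3(1,0,0)$. A hidden label $i$ is the type of at most one block $j_i$ of the group. If that block exists, give $i$ the weights
$$\sqrt3\,(2-2j_i^2,\ 4j_iJ,\ -2J^2).$$
All other weights are zero. In block $j$, label $1$ then has score $1$, each such $i$ has score $2-2(j-j_i)^2$, and every other label has score $0$.

Subtract $1$ from all scores in blocks of nonzero type, which does not change $\ell_\star$. In every block the resulting vector is at most $e_{y^*}$ coordinatewise, with equality at each label that can occur. Since $\ell_\star(s,y)$ is nondecreasing in $s_i$ for $i\ne y$,
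$$
\ell_\star(Ux_t,y_t)\le\ell_\star(e_{y^*},y_t)=\mathbb 1[y_t\ne y^*].
$$
Finally, $\|U\|_F^2\le b(3+72mJ^4)\le75mT^2\le T^4$. ∎

## 6 Discussion and Future Work

For Lipschitz or symmetric convex losses, condition (2) decides whether efficient $\tilde O(\sqrt T)$ regret is possible under bandit feedback. For the minimal loss $\ell_\star$, the minimax regret over competitors of polynomial norm is $\tilde\Theta(k\sqrt{dT})$, and it is attained in polynomial time.

The lower bound concerns $\ell_\star$ and large norms. It does not exclude smaller regret against larger losses. In particular, when the norm is small and $d$ is large, the dimension-free bounds of Section 1 have a smaller additive term than ours. Three questions remain.

1. Can Theorem 2 be achieved with SOBA's cost per round, or with high probability rather than in expectation?
2. Is the extra factor $\sqrt k$ in part 3 of Theorem 4 necessary for efficient algorithms?
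3. What is the exact logarithmic factor when $k$ grows more slowly than every power of $T$?

## References

- J. Abernethy and A. Rakhlin. An efficient bandit algorithm for $\sqrt T$-regret in online multiclass prediction? COLT, 2009.
- N. Agarwal, S. Kale and J. Zimmert. Efficient methods for online multiclass logistic regression. ALT, 2022.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
- A. Beygelzimer, F. Orabona and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. ICML, 2017.
- A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML, 2019.
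- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. COLT, 2013.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. The real price of bandit information in multiclass classification. COLT, 2024.
- D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. COLT, 2018.
- D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: margin bounds and efficient algorithms. NeurIPS, 2018.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. NeurIPS, 2020.
- D. van der Hoeven, F. Fusco and N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. NeurIPS, 2021.
- S. Kakade and A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
- S. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML, 2008.
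- Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. STOC, 2025. arXiv:2411.13462.
- L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- A. Mousavi-Hosseini and M. Erdogdu. Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957, 2026.
- A. Nowak-Vila, A. Rudi and F. Bach. On the consistency of max-margin losses. AISTATS, 2022.
- F. Orabona, N. Cesa-Bianchi and C. Gentile. Beyond logarithmic bounds in online learning. AISTATS, 2012.
- Y. Shibukawa, T. Tsuchiya, S. Sakaue and K. Yamanishi. Bandit and delayed feedback in online structured prediction. NeurIPS, 2025.

## A Implementation of the Sampling Step

We use the following result of Kook and Vempala (2025, Theorem 1.6 of the arXiv version), which sharpens one of Lovász and Vempala (2006).

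> Let $\pi\propto e^{-F}$, where $F$ is a convex function on $\mathbb R^n$ given by an evaluation oracle. Suppose we know $v_0$, $r$ and $R$ such that the ball of radius $r$ around $v_0$ lies in the level set of $\pi$ of measure $1/8$, and $\mathbb E_\pi\|v-v_0\|^2\le R^2$. Then one can sample within total variation distance $\delta$ of $\pi$ in expected time polynomial in $n$, $R/r$ and $\ln(1/\delta)$.

We check these hypotheses for $\mu_t$. After the substitution $w=Dv$, its potential is $F(v)=V(v)+\|v\|^2/2$. By (5), $V$ is convex and $\Gamma$-Lipschitz with $\Gamma=1+GDT\ln k$. One evaluation of $F$ takes at most $T$ evaluations of $f$.

The minimizer $v^*$ of $F$ has norm at most $\Gamma$. Writing $\rho=\|v-v^*\|$, we therefore have
$$
\rho^2/2\le F(v)-F(v^*)\le2\Gamma\rho+\rho^2/2 ,
$$
and the right side is at most $3\Gamma\rho$ for $\rho\le1$.

Let $\alpha=\frac12(72\Gamma)^{-2}$ and $Q=\{F\le F(v^*)+\alpha\}$. The set $Q$ lies in the ball of radius $1/(72\Gamma)$ around $v^*$. On the ball of radius $1/(3\Gamma)$ we have $F\le F(v^*)+1$. Comparing volumes gives $\pi(Q)\le e\cdot24^{-n}<1/8$. So the level set of measure $1/8$ contains $Q$, and hence contains the ball of radius $2r$ around $v^*$, where $r=\alpha/(6\Gamma)$.

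Minimizing $F$ to accuracy $r^2/2$ by the ellipsoid method gives a point $v_0$ within distance $r$ of $v^*$. Integration by parts and strong convexity give
$$n=\mathbb E_\pi\langle\nabla F(v),v-v^*\rangle\ge\mathbb E_\pi\|v-v^*\|^2,$$
so we may take $R=\sqrt n+1$.

Thus $R/r=O(\sqrt n\,\Gamma^3)$. Under (6) we have $N\le2k+\sqrt{kT}+1$. The total running time is therefore polynomial in $n$, $k$, $T$ and $GD$.

## B Deferred Proofs

*Proof of Theorem 1.* Each $a_S(\cdot,y)$ is affine, with gradient of norm $\sqrt{1-1/|S|}$. So $\ell_\star$ is convex and $1$-Lipschitz. Symmetry is clear, and admissibility follows from (3).

*Part 1.* The second expression for $a_S$ gives $a_S(s,y)\le(1-1/|S|)\ell_0(s,y)$. By Jensen's inequality and $\ln j\ge1-1/j$,
$$
\ln\sum_{i=1}^ke^{s_i-s_y}\ge\ln\sum_{i\in S}e^{s_i-s_y}\ge\ln|S|+\bar s_S-s_y\ge a_S(s,y).
$$

*Part 2.* If $\sum_is_i=1$, then
$$
a_S(s,y)=\sum_{i\in S\setminus\{y\}}s_i+\Big(1-\frac1{|S|}\Big)\sum_{i\notin S}s_i\le\sum_{i\ne y}[s_i]_+ .
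$$
On the simplex the right side equals $1-s_y$, and $S=[k]$ attains it.

*Part 3.* For $i\ne y$, let $h(z)=\inf\{\phi(s,y):s_i-s_y=z\}$. By symmetry, $h$ does not depend on the pair $(i,y)$. It is convex, nonnegative and finite, hence continuous. Since $h(z)\ge1$ for $z>0$, we get $h(0)\ge1$. Let $c$ be a subgradient of $h$ at $0$. Then $\phi(s,y)\ge1+c(s_i-s_y)$ for every $i\ne y$. Together with $\phi\ge0$, this is the claim.

*Part 4.* Fix a nonempty $S$, and let $s^0$ equal $0$ on $S$ and $-2$ elsewhere. Take $y\in S$ and a set $S'\ni y$ with $j$ elements in $S$ and $j'$ outside. Then
$$
a_{S'}(s^0,y)=1-\frac{1+2j'}{j+j'}\le1-\frac1{|S|},
$$
with equality only for $S'=S$. So on a neighborhood of $s^0$ we have $\ell_\star(s,y)=a_S(s,y)$ for all $y\in S$. On that neighborhood, $\phi\le\ell_\star$ together with (2) and (3) forces $\phi(s,y)=a_S(s,y)$.

A convex function that agrees with an affine function on an open set dominates it everywhere. Hence $\phi(\cdot,y)\ge a_S(\cdot,y)$ for every $S\ni y$, which means $\phi\ge\ell_\star$.

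*Part 5.* Set $c_1=0$; the bound for singletons is just $\phi\ge0$. For $S\ni y$ with $|S|=j\ge2$, let
$$h_j(z)=\inf\{\phi(s,y):\bar s_S-s_y=z\}.$$
This function is convex, nonnegative and finite, and by symmetry it depends only on $j$.

Suppose $\bar s_S=s_y$. Averaging $s$ over the permutations of $S\setminus\{y\}$ gives a vector $s'$ that is constant on $S$. Convexity and symmetry give $\phi(s,y)\ge\phi(s',y)$. By symmetry again, $\phi(s',i)$ is the same for all $i\in S$, so admissibility gives $\phi(s',y)\ge1-1/j$. Thus $h_j(0)\ge1-1/j$.

Let $c_j$ be a subgradient of $h_j$ at $0$. Then for every $s$,
$$\phi(s,y)\ge1-\frac1j+c_j(\bar s_S-s_y)=a_S(c_js,y).\qquad∎$$

*Proof of the $\Omega(\sqrt{dT\ln T})$ bound in Theorem 5.* Let $J=\lfloor\log_3T\rfloor$ and $B=\lfloor T/(bJ)\rfloor$. The assumptions give $J\ge2$ and $bJ\le T$, so $B\ge T/(2bJ)$. Each group has blocks $j=0,\dots,J-1$ of $B$ rounds. All labels in these blocks are independent and uniform on $\{1,2\}$.

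Within a group, let $\Lambda_j$ be the number of labels $1$ minus the number of labels $2$ in block $j$. Define
$$
\theta_0=0,\qquad\theta_{j+1}=\theta_j+2\cdot3^{-j-1}\,\mathbb 1[\Lambda_j\ge0].
$$
The example in block $j$ is $3^{-J}(3^j,-3^j\theta_j,1)$ in the coordinates of the group. It has norm at most $1$ and depends only on earlier labels. So the learner makes at least $B/2$ mistakes per block in expectation.

Give label $1$ the weights $3^J(\theta_J,1,0)$, label $2$ the weights $3^J(-\theta_J,-1,1)$, and all other labels zero weights. Then $\|U\|_F^2\le5bT^2\le T^4$. The scores in block $j$ are $(z_j,1-z_j,0,\dots,0)$, where $z_j=3^j(\theta_J-\theta_j)$. We have $z_j\in[\frac23,1]$ if $\Lambda_j\ge0$, and $z_j\in[0,\frac13]$ otherwise. By part 2 of Theorem 1, the loss of $U$ on the block is
$$
\frac B2-\Big(z_j-\frac12\Big)\Lambda_j\le\frac B2-\frac{|\Lambda_j|}6 .
$$
Since $\mathbb E\Lambda_j^2=B$ and $\mathbb E\Lambda_j^4\le3B^2$, Hölder's inequality gives $\mathbb E|\Lambda_j|\ge\sqrt{B/3}$. Summing over the $bJ$ blocks, the expected regret is at least $\frac16\sqrt{bJT/6}=\Omega(\sqrt{dT\ln T})$. ∎
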